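\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\rsp}{$k$-\textsc{Robot Scheduling}}
\newcommand{\pint}{\textsc{Paired Intervals}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}

\title{An ETH-Tight Algorithm for Collision-Free Robot Scheduling with Few Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \rsp, identical robots move on a graph without colliding and must complete $m$ tasks as early as possible. Each task keeps a robot on a given vertex for a given number of consecutive timesteps. We determine how the complexity of this problem depends on the number of tasks. We give a deterministic algorithm that finds a fastest set of schedules in time $2^{O(m\log m)}$ times a polynomial in the input length. It works on every graph, for any number of robots and for arbitrary durations written in binary. We show that, under the Exponential Time Hypothesis (ETH), the factor $2^{O(m\log m)}$ cannot be replaced by $2^{o(m\log m)}$, even when all tasks have the same, polynomially bounded, duration. Under ETH, collisions therefore rule out the single-exponential running time available for the travelling salesman problem. Finally, for tasks of duration one on distinct vertices of an $n$-vertex graph, we give a randomised $2^m n^{O(1)}$ time algorithm.
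\end{abstract}

\section{Introduction}

Mobile robots can now carry out experiments by travelling between the workstations of a laboratory \cite{burger}. When several robots share the floor, a robot that is working is also an obstacle to the others. Adamson, Flaherty, Potapov and Spirakis \cite{afps} modelled this setting by the \rsp{} problem, in which the laboratory is a graph and each of $m$ tasks occupies a robot, and its vertex, for a fixed duration.

They proved the problem NP-hard on complete graphs, stars and planar graphs, gave exact algorithms for tasks of equal duration on paths, cycles and tadpoles, and asked what can be done for unequal durations and for other layouts. A follow-up with Zamaraeva \cite{afpsz} gives an integer program for paths and reports hardness on grid graphs. Since even very simple layouts are hard, we leave the layout unrestricted and measure the cost of an optimal solution in terms of the number of tasks. This is the usual measure for routing problems. If collisions are ignored, the Held--Karp algorithm \cite{hk}, followed by a dynamic program that divides the tasks among the robots, solves the problem in $3^m$ times polynomial time. With collisions, to our knowledge, no algorithm running in $f(m)$ times polynomial time was known for any function $f$.

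Work on multi-agent path finding does not indicate which answer to expect. If the robots are interchangeable and need only reach a set of targets, the problem reduces to network flow, as shown by Yu and LaValle \cite{yl}. If each robot has its own target, minimising the time span is fixed-parameter tractable in the number of robots on rectangular grids \cite{egk}, but W[1]-hard on general graphs \cite{fkkmo}. Related W[1]-hardness results appear in \cite{befg,mz}. In \rsp{} the robots are interchangeable, but the solution also decides when each task vertex is closed to traffic. A flow computation applies once these times are known. However, trying all of them up to a time limit $L$ takes about $L^m$ such computations.

\paragraph{Our Contributions}
We show that the correct dependence on the number of tasks is $2^{\Theta(m\log m)}$, assuming ETH for the lower bound. Table~\ref{tab:results} lists the results.

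\begin{table}[ht]
\centering
\begin{tabular}{|p{0.45\textwidth}|p{0.45\textwidth}|}
\hline
Setting & Result\\ \hline
Arbitrary durations, written in binary & Optimal, in $(20m^3)^m$ times polynomial time (Theorem~\ref{thm:alg})\\ \hline
Equal durations, at most $n$ & No $2^{o(m\log m)}n^{O(1)}$ time algorithm under ETH (Theorem~\ref{thm:hard})\\ \hline
Duration one, tasks on distinct vertices & Optimal, in randomised $2^m n^{O(1)}$ time (Theorem~\ref{thm:unit})\\ \hline
\end{tabular}
\caption{Results for $m$ tasks on general $n$-vertex graphs. The number of robots is part of the input.}
\label{tab:results}
\end{table}

The algorithm rests on a structural fact. In a suitable optimal solution, once the earlier start times are known, the next task has only $O(m^3)$ possible start times, however large the graph and the durations are. These times can be read from a greedy basis of a matroid. The lower bound shows, conversely, that a start time can store $\Omega(\log m)$ bits, which other robots test by trying to pass.

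Lower bounds of this form were developed by Lokshtanov, Marx and Saurabh \cite{lms}. From Cygan et al.\ \cite{cygan} we borrow the ideas of packing logarithmically many colours into one variable and of guessing how often each value occurs. We keep robots on their intended paths by using directions in convex position, a device that goes back to Behrend \cite{behrend} and is familiar from lower bounds for shortcuts and distance preservers \cite{hesse,ce}. Theorem~\ref{thm:unit} is a short application of known algebraic methods \cite{bht,fgkss}. We include it because it shows that the lower bound needs tasks longer than one timestep.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:hard} proves the lower bound and Section~\ref{sec:alg} presents the algorithms. These two sections can be read independently.

\section{Preliminaries}\label{sec:prelim}

We write $[i,j]=\{i,\dots,j\}$ and $[j]=[1,j]$, and use $A+y$ and $A-y$ for adding and removing an element. For a vertex set $U$, the set $N[U]$ consists of $U$ and its neighbours.

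An instance consists of an undirected graph $G=(V,E)$ with $n$ vertices, a set $S\subseteq V$ of $k$ starting vertices, and tasks $(v_j,d_j)$ for $j\in[m]$. Here $v_j\in V$, and the \emph{duration} $d_j$ is a positive integer. Tasks may share a vertex unless we say otherwise. We assume that every component containing a task contains a starting vertex.

At time $0$ there is one robot on each vertex of $S$. In each timestep a robot moves along an edge, waits, or works on one task at its vertex. A set of schedules is \emph{task-completing} if each task $j$ has a \emph{start time} $\tau_j$ and a single robot that works on it from time $\tau_j$ to time $\tau_j+d_j$. It is \emph{collision-free} if no two robots are on the same vertex at the same time or cross the same edge in the same timestep. As in \cite{afps}, a robot may enter a vertex in the timestep in which another leaves it. The \emph{time span} is $\max_j(\tau_j+d_j)$. When a schedule is output, the lengths of its stationary periods are written in binary.

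\begin{problem}[\rsp{} \cite{afps}]
Find a task-completing, collision-free set of schedules of minimum time span. In the decision version, determine whether a time span of at most $L$ is possible.
\end{problem}

\begin{example}
Take the path $u_1u_2u_3u_4$, with robots on $u_1,u_2$ and tasks $(u_3,5)$, $(u_4,5)$. The first task can start at time $1$, but then $u_4$ is not reached before time $7$, and the time span is at least $12$. If both robots first move two steps, the time span is $7$. A task may thus have to be postponed so that a robot can pass its vertex.
\end{example}

\subsection{Known results used in the proofs}

\paragraph{3-Colouring}
ETH \cite{ipz} asserts that, for some $c>0$, 3-SAT on $\nu$ variables cannot be solved in $O(2^{c\nu})$ time. It implies that 3-colourability of $\nu$-vertex graphs of maximum degree four cannot be decided in $2^{o(\nu)}$ time (see \cite{cygan}).

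\paragraph{Disjoint paths}
Fix a set $\Sigma$ of nodes of a digraph. A node set $U$ is \emph{linkable} from $\Sigma$ if there are $|U|$ node-disjoint paths, possibly of length zero, from $\Sigma$ to $U$. By Menger's theorem, this fails exactly when some set of fewer than $|U|$ nodes meets every path from $\Sigma$ to $U$. Linkability can be tested by a maximum flow computation. The linkable sets are the independent sets of a matroid \cite{perfect}. We use the standard notions of span, restriction and contraction for matroids \cite{oxley}.

\section{Hardness Results}\label{sec:hard}

In this section we prove the lower bound in two steps. Lemma~\ref{lem:col} reduces 3-colouring to a problem about placing intervals, and Lemma~\ref{lem:robots} simulates that problem with robots.

\begin{problem}[\pint]
We are given positive integers $q,T,C$ and $\Delta\ge2$, a set $I$ of \emph{items}, and a multiset $\mathcal V$ of $|I|$ values from $[0,T-1]$. For each \emph{side} $s\in\{1,2\}$ we are also given:
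\begin{itemize}
\item an \emph{offset} $o_s(a)\in[0,T-1]$ for each item $a$;
\item a partition of $I$ into $\Delta^7$ \emph{clusters}, each of size at most $C$;
\item a set of \emph{tests} $(t,F)$, where $t\in[0,T-1]$ is an \emph{epoch} and $F$ consists of one or two items from a single cluster;
\item a \emph{class} in $[\Delta]$ for each test, such that tests of the same class have the same epoch and disjoint item sets.
\end{itemize}
Given values $(x_a)_{a\in I}$, item $a$ is \emph{active} on side $s$ at epoch $t$ if
\[x_a+o_s(a)\le t<x_a+o_s(a)+q.\]
Can the values of $\mathcal V$ be assigned bijectively to the items so that, for each side $s$ and each test $(t,F)$ of that side, some item of $F$ is not active on side $s$ at epoch $t$?
\end{problem}

\subsection{From colourings to intervals}

\begin{lemma}\label{lem:col}
Given a $\nu$-vertex graph $\Gamma$ of maximum degree four, we can list instances of \pint{} in total time $2^{O(\nu/\log\nu)}$, such that $\Gamma$ is 3-colourable if and only if one of them has a solution. In each instance $q$ and $T$ are polynomial in $\nu$, and $\Delta^7C=O(\nu/\log\nu)$.
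\end{lemma}

\begin{proof}
Assume that $\nu$ is large and that $\Gamma$ has an edge. Set
\[b=\lfloor(\log_3\nu)/100\rfloor,\quad q=3^b,\quad T=2q^2,\quad \Delta=q^4,\quad K=\Delta^7,\quad r=Kq.\]
Then $r=q^{29}\le\nu^{0.29}$.

\emph{Words.} A \emph{dart} is an incident vertex--edge pair of $\Gamma$. Two darts are \emph{related on side 1} if they share their vertex, and we require such darts to have equal colours. They are \emph{related on side 2} if they share their edge, and we require such darts to have different colours. The graph $\Gamma$ is 3-colourable exactly when the darts have a 3-colouring meeting these requirements.

Divide the vertices as evenly as possible into $r$ \emph{groups of side 1}, and the edges into $r$ \emph{groups of side 2}. For each pair of groups, one from each side, split the darts belonging to both into \emph{words} of $b$ darts, allowing one shorter word. Every word lies in one group of each side. Let $M$ be the largest number of words in a group. Then
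\[M=O(\nu/(rb)+r)=O(\nu/(rb)).\]
Add empty words until every group has exactly $M$ words. This is possible because both sides have the same total deficit. A value in $[0,q-1]$ for a word, read in base three, colours its darts, with any surplus digits ignored.

\emph{Items.} For $w\in[0,q-1]$, \emph{window} $w$ is the set of epochs $[2qw,2qw+q-1]$. Index the groups of each side by the pairs $(\kappa,w)\in[K]\times[0,q-1]$, and number the words of each group from $1$ to $M$. If $a$ is word $\mu$ of group $(\kappa,w)$ of side $s$, we say that on side $s$ it has \emph{register} $(s,\kappa,\mu)$ and window $w$. Each register thus has exactly one word for each window.

The items are the $rM$ words, together with $q$ \emph{labels} for each of the $2KM$ registers. A word with window $w$ on side $s$ has offset $2qw$ on that side. Labels have offset zero on both sides. Cluster $\kappa$ of side $s$ contains the words of the groups $(\kappa,\cdot)$ of that side, and the labels of all registers $(\cdot,\kappa,\cdot)$. Hence $C=3qM$ and $KC=3rM=O(\nu/\log\nu)$.

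Each label $z$ has a \emph{type} $\theta(z)\in[0,q-1]$. We enumerate the multiset of types of every register, which gives at most $(4^q)^{2KM}=2^{O(\nu/\log\nu)}$ choices. We keep a choice only if the registers of side 1 and those of side 2 have the same overall multiset of types, denoted $\mathcal Y$. Each remaining choice gives one instance. Its multiset $\mathcal V$ consists of $\mathcal Y$ and $2KM$ copies of $2qw$ for each $w\in[0,q-1]$.

\emph{Tests.} Side $s$ has the following tests. All registers and windows refer to side $s$.
\begin{enumerate}
\item[(T1)] $(t,\{z\})$, for every label $z$ of a register and every epoch $t$ outside all windows.
\item[(T2)] $(2qw,\{z,z'\})$, for every $w$ and all distinct labels $z,z'$ of the same register.
\item[(T3)] $(2qw+\theta(z)-1,\{a,z\})$, for every word $a$, with window $w$, and every label $z$ of its register with $\theta(z)\ge1$.
\item[(T4)] Suppose two darts related on side $s$ lie in the words $a$ and $a'$. These words are in the same group, and so have the same window $w$. Take labels $z,z'$ of their respective registers, with $z=z'$ if $a=a'$. We add $(2qw,\{z,z'\})$ if the values $\theta(z)$ for $a$ and $\theta(z')$ for $a'$ would violate the requirement on the two darts.
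\end{enumerate}
Every test lies within a cluster. A word has darts related to those of at most $3b$ other words. Hence, at any one epoch, an item is in at most $3bq+q+2\le5bq$ tests of the side. Greedy colouring splits the tests of each epoch into at most $10bq$ classes of disjoint tests. In total this uses at most $20bq^3\le\Delta$ classes.

\emph{Correctness.} Suppose $\Gamma$ is 3-colourable, and give the words values $x_a$ describing a proper colouring. Consider the instance in which the types of each register are the values of its words. Match each word $a$ of a register to a label $z$ of type $x_a$, and set $x_z=2qw$, where $w$ is the window of $a$. This uses exactly the values in $\mathcal V$, and $z$ is active precisely in window $w$. Tests (T1), (T2) and (T4) are therefore passed. So is (T3), since $a$ first becomes active at epoch $2qw+x_a$.

Conversely, suppose one of the instances has a solution. An interval of $q$ epochs that begins in $[0,T-1]$ either is a window or contains an epoch of $[0,T-1]$ outside all windows. So by (T1) every label is active in exactly one window. By (T2), the $q$ labels of each register take each window once. It follows that the words receive exactly the values in $\mathcal Y$.

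Fix a side $s$. For a word $a$ with window $w$, let $\theta_s(a)$ be the type of the label of its register that is active in window $w$. If $x_a<\theta_s(a)$, then both $a$ and this label are active at epoch $2qw+\theta_s(a)-1$, contrary to (T3). Thus $x_a\ge\theta_s(a)$ for every word $a$. Summed over all words, both sides equal the sum of $\mathcal Y$, so $x_a=\theta_s(a)$ for every word. By (T4), the values $x_a$ meet the requirements of side $s$. This holds for both sides, so $\Gamma$ is 3-colourable.
\end{proof}

\subsection{From intervals to robots}

We represent each item by a \emph{worker} robot, which blocks a vertex while the item is active. A test is performed by a \emph{tester} robot, which must pass through the vertex of one of the tested items. Each tester costs one task, so we cannot afford a tester for every test. Instead, a tester performs up to $\Delta$ tests in succession. Since the robots are interchangeable, we must ensure that they cannot trade routes at shared vertices.

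\begin{lemma}\label{lem:robots}
An instance of \pint{} can be transformed, in time polynomial in $q,T,C,\Delta$, into an equivalent decision instance of \rsp{} with at most $8\Delta^7C$ tasks. The tasks lie on distinct vertices and have a common duration, which is at most the number of vertices.
\end{lemma}

\begin{proof}
\emph{Lines.} Let $P=\Delta^3$. Index the clusters of each side by the pairs $(i,p)\in[\Delta]\times\mathbb Z_P^2$, and call $i$ the \emph{layer} of the cluster. For $h\in[\Delta]$ put $u_h=(h,h^2)$. A \emph{line} is a tuple
\[\lambda=(s,p,h,c)\in\{1,2\}\times\mathbb Z_P^2\times[\Delta]\times[C].\]
It has side $s$ and class $h$, and in layer $i$ it \emph{crosses} the cluster $(i,p+iu_h)$ of side $s$. Let $t_\lambda$ be the epoch of class $h$ on side $s$, or $0$ if this class is empty.

Each cluster is crossed by exactly $C$ lines of each class, and contains at most $C$ tests of each class. We give each test to one line of its class that crosses its cluster, so that a line receives at most one test per layer. Put $W=2\Delta^7C+1$, and give the lines distinct numbers $\rho_\lambda\in[1,W-1]$. The common duration is $D=qW$.

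\emph{The graph.} We first define a digraph, the \emph{skeleton}, whose vertices have levels from $0$ to $\Lambda=4\Delta+2$.
\begin{itemize}
\item Each line, and each element of the multiset $\mathcal V$, has a \emph{source} at level $0$ and a \emph{sink} at level $\Lambda$.
\item Each item $a$ has three \emph{gates} $g_0(a),g_1(a),g_2(a)$, where $g_s(a)$ has level $2\Delta s+1$. For $s\in\{1,2\}$ it also has an \emph{item vertex} $a_s$ at level $2\Delta(s-1)+2i$, where $i$ is the layer of its cluster on side $s$.
\item Each line $\lambda$ of side $s$ has \emph{line vertices} $\lambda_0,\dots,\lambda_\Delta$, where $\lambda_i$ has level $2\Delta(s-1)+2i+1$.
\end{itemize}
The arcs are listed below, each with a \emph{correction}. Every arc leads to a higher level.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Arc & Present for & Correction\\ \hline
source of $x\to g_0(a)$ & $x\in\mathcal V$, $a\in I$ & $Wx$\\
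$g_{s-1}(a)\to a_s$ & $a\in I$, $s\in\{1,2\}$ & $Wo_s(a)-D$\\
$a_s\to g_s(a)$ & $a\in I$, $s\in\{1,2\}$ & $-Wo_s(a)-D$\\
$g_2(a)\to$ sink of $x$ & $x\in\mathcal V$, $a\in I$ & $-Wx-D$\\ \hline
source of $\lambda\to\lambda_0$ & every line $\lambda$ & $Wt_\lambda+\rho_\lambda$\\
$\lambda_{i-1}\to a_s$ and $a_s\to\lambda_i$ & $\lambda$ of side $s$, $a$ in its layer-$i$ test & $0$\\
$\lambda_{i-1}\to\lambda_i$ & $\lambda$ with no test in layer $i$ & $0$\\
$\lambda_\Delta\to$ sink of $\lambda$ & every line $\lambda$ & $-Wt_\lambda-\rho_\lambda$\\ \hline
\end{tabular}
\end{center}
All corrections have absolute value at most $B=W(T+q)$. Let $X=(\Lambda+3)B$. To obtain $G$, replace each arc $u\to v$ by an undirected path whose length is $(\lev v-\lev u)X$ plus the correction.

Place a robot on every source. Those on the sources of lines are the testers, and the others are the workers, so $k=|I|+W-1$. Place a task of duration $D$ on every gate, item vertex and sink. Then $m=5|I|+k\le8\Delta^7C$, and $D\le X-B\le n$. The time limit is $L=\Lambda X+D$.

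\emph{Intended schedules.} A worker starting at the source of $x$ \emph{serves} item $a$ if it follows $g_0(a),a_1,g_1(a),a_2,g_2(a)$, completes these five tasks, and makes no other pause on the way. It then occupies $a_s$ exactly during the interval
\begin{equation}\label{eq:worker}
X\lev a_s+[\,W(x+o_s(a)),\ W(x+o_s(a)+q)\,].
\end{equation}
If the tester of $\lambda$ reaches $a_s$ along a directed path that avoids the gates, without pausing, then it is there at time
\begin{equation}\label{eq:tester}
X\lev a_s+Wt_\lambda+\rho_\lambda.
\end{equation}
Since $0<\rho_\lambda<W$, the time \eqref{eq:tester} lies in the interval \eqref{eq:worker} if and only if $a$, with value $x$, is active on side $s$ at epoch $t_\lambda$.

Given a solution of \pint, let the worker of $x_a$ serve $a$ and continue to the sink of $x_a$. Let every tester follow its own line without pausing, passing an inactive item in each of its tests. Every robot reaches its sink at time $\Lambda X$ and completes the task there at time $L$. Different robots share only item vertices. Two testers visit such a vertex at times that differ modulo $W$, and by \eqref{eq:worker} and \eqref{eq:tester} no tester meets a worker. The set of schedules is therefore collision-free.

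For the converse, take any task-completing, collision-free set of schedules with time span at most $L$, considered up to time $L$. We show in four steps that it has the intended form.

\emph{Step 1: every robot follows a directed path.} Consecutive distinct skeleton vertices visited by a robot are joined by an arc, whose path the robot has traversed in one direction. If the absolute level changes of these arcs sum to at least $\Lambda+1$, the robot needs time at least
\[(\Lambda+1)(X-B)=\Lambda X+2B>L.\]
So the skeleton vertices visited by a robot that reaches a sink form a directed path from its source to that sink. There are $k$ robots and $k$ sinks, and each sink has a task. Hence every robot has such a path, and the paths end at distinct sinks.

\emph{Step 2: no time is wasted.} For each $s\in\{0,1,2\}$, exactly $|I|$ of the paths contain a gate $g_s(\cdot)$. For $s=0$ and $s=2$ these are, respectively, the paths from the sources and to the sinks of the elements of $\mathcal V$. For $s=1$, let $U$ consist of the workers' sources, all gates $g_0(\cdot)$ and $g_1(\cdot)$, all vertices $a_1$, and the sources, sinks and line vertices of the lines of side 1. No arc enters $U$, and the arcs leaving $U$ are precisely the arcs leaving the gates $g_1(\cdot)$. As $U$ has $|I|$ more sources than sinks, exactly $|I|$ paths leave it.

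Every gate has a task, and a path contains at most one gate of each level. So every gate is on exactly one path. Consequently each arc $g_{s-1}(a)\to a_s$ and $a_s\to g_s(a)$ is used exactly once. Exactly one arc is also used at each source and each sink. The corrections on all paths therefore sum to $-5|I|D$, and the total travelling and working time is at least
\[k\Lambda X-5|I|D+(5|I|+k)D=kL.\]
It follows that every robot spends each of the $L$ timesteps either working or advancing along its path.

\emph{Step 3: every tester stays on its line.} Both $L$ and $D$ are multiples of $W$, so by Step 2 the length of every robot's path is a multiple of $W$. The only contributions that are not multiples of $W$ are $\rho_\lambda$ at the source of $\lambda$ and $-\rho_\lambda$ at its sink. Hence the tester of $\lambda=(s,p,h,c)$ ends at the sink of $\lambda$. No directed path from $\lambda_0$ to $\lambda_\Delta$ contains a gate, as no gate has a level strictly between theirs. The tester's path thus has length $\Lambda X$. It has time for just one task, which is the task on its sink, and so it never pauses on the way.

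The path contains one line vertex of each index $i\in[0,\Delta]$. Let this vertex belong to the line $\lambda^i$, of class $h_i$, where $\lambda^0=\lambda^\Delta=\lambda$. For $i\in[\Delta]$, either $\lambda^{i-1}=\lambda^i$, or the tests of these lines in layer $i$ share an item. In both cases the two lines cross the same cluster $(i,p_i)$. We have $p_1=p+u_h$, $p_\Delta=p+\Delta u_h$, and $p_{i+1}-p_i=u_{h_i}$ for $i\in[\Delta-1]$. Therefore
\[\sum_{i=1}^{\Delta-1}(h_i-h)\equiv0\quad\text{and}\quad\sum_{i=1}^{\Delta-1}(h_i^2-h^2)\equiv0\pmod P.\]
Both sums have absolute value less than $P$, so both are zero. This gives
\[\sum_i(h_i-h)^2=\sum_i(h_i^2-h^2)-2h\sum_i(h_i-h)=0,\]
and all the lines $\lambda^i$ have class $h$. Distinct tests of one class are disjoint, so all these lines equal $\lambda$. In each of its tests, the tester therefore visits one of the item vertices, and does so at the time \eqref{eq:tester}.

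\emph{Step 4: every worker serves an item.} By Step 3, the workers complete all tasks on gates and item vertices, and each worker passes three gates. Fix a side $s$, and let the worker passing $g_{s-1}(a)$ also pass $g_s(\pi(a))$. By Step 2, $\pi$ is a permutation of $I$. This worker travels from $a_s$ to $\pi(a)_s$, so $\lev\pi(a)_s\ge\lev a_s$, with equality only if $\pi(a)=a$. Summing over $a$ shows that $\pi$ is the identity. Thus each worker visits the five task vertices of a single item, and no other worker visits them. By Step 2 it serves that item.

Let $x_a$ be the value at the source of the worker serving $a$. This assigns $\mathcal V$ bijectively to the items. No tester collides with a worker, so by \eqref{eq:worker} and \eqref{eq:tester} every test contains an inactive item.
\end{proof}

\begin{theorem}\label{thm:hard}
Unless ETH fails, \rsp{} with $k$ part of the input cannot be solved in $2^{o(m\log m)}n^{O(1)}$ time. This holds even if the tasks lie on distinct vertices and all have the same duration $D\le n$.
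\end{theorem}

\begin{proof}
Lemmas~\ref{lem:col} and~\ref{lem:robots} reduce 3-colouring of a $\nu$-vertex graph of maximum degree four to $2^{O(\nu/\log\nu)}$ such instances, each with $n=\nu^{O(1)}$ and $m=O(\nu/\log\nu)$. An algorithm as in the statement would solve all of them in total time $2^{o(\nu)}$.
\end{proof}

\section{Algorithmic Results for General Graphs}\label{sec:alg}

In this section we match the lower bound. Section~\ref{sub:insert} shows that a robot with a little spare time can be added to any movement of other robots without delaying it. Section~\ref{sub:fixed} treats the case in which the start times are given. Section~\ref{sub:main} combines the two to find optimal start times, and Section~\ref{sub:unit} considers tasks of duration one.

The \emph{time expansion} of a graph has a node $(v,t)$ for each vertex $v$ and integer $t\ge0$, and an arc $(u,t)\to(v,t+1)$ whenever $u=v$ or $uv$ is an edge. Arcs with $u=v$ are \emph{waiting arcs}.

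\subsection{Adding a robot}\label{sub:insert}

For vertex sets $A,B$ of equal size in a graph $H$, we say that $A$ \emph{can be moved to $B$ in $T$ steps} if the time expansion of $H$ contains $|A|$ node-disjoint paths from $A\times\{0\}$ to $B\times\{T\}$. Yu and LaValle \cite{yl} bound the necessary time in terms of $|A|$ and the largest distance between $A$ and $B$. We need a different statement, in which the existing robots may have no time to spare.

\begin{lemma}\label{lem:insert}
Suppose $A$ can be moved to $B$ in $T$ steps in $H$, and let $q=|A|$. If $y\notin A$, $x\notin B$ and $\dist_H(y,x)+4q\le T$, then $A+y$ can be moved to $B+x$ in $T$ steps.
\end{lemma}

\begin{proof}
By restricting to the component of $x$ and $y$, we may assume that $H$ is connected. Fix $q$ paths moving $A$ to $B$, and suppose that the conclusion fails. By Menger's theorem, a set $Z$ of at most $q$ nodes meets every path from $(A+y)\times\{0\}$ to $(B+x)\times\{T\}$. Then $Z$ consists of exactly one node from each fixed path. Let $c_t$ be the number of its nodes at time $t$.

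Let $R_t$ be the set of vertices $v$ such that some path from $(A+y)\times\{0\}$ to $(v,t)$ avoids $Z$. Let $Q_t$ be the set of vertices $v$ such that some path from $(v,t)$ to $(B+x)\times\{T\}$ avoids $Z$. These sets are disjoint. Neither $(y,0)$ nor $(x,T)$ is on a fixed path, so $y\in R_0$ and $x\in Q_T$.

If $c_{t+1}=0$, then $R_{t+1}=N[R_t]$. If $c=c_{t+1}\ge1$, we claim that every $u\in R_t$ is within distance $2c-1$ of a vertex of $R_{t+1}$. Suppose not, and put
\[U_i=\{w\in R_t:\dist_H(u,w)\le2i\}.\]
For $i\le c-1$, no vertex of $N[U_i]$ is in $R_{t+1}$, so $N[U_i]\times\{t+1\}\subseteq Z$. In particular $|N[U_i]|\le c\le q<|V(H)|$, and connectivity gives $|N[U_i]|\ge|U_i|+1$. Each node of $N[U_i]\times\{t+1\}$ is the only node of $Z$ on its fixed path. Its predecessor on that path therefore lies in $R_t\times\{t\}$, and hence in $U_{i+1}\times\{t\}$. These predecessors are distinct, so
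\[|U_{i+1}|\ge|N[U_i]|\ge|U_i|+1.\]
As $|U_0|=1$, we obtain $|N[U_{c-1}]|\ge c+1$. This contradiction proves the claim.

It follows that $\varphi_t=\dist_H(x,R_t)$ is finite for all $t\le T$. In both cases we have
\[\varphi_{t+1}\le\varphi_t+2c_{t+1}-\mathbf 1[\varphi_t>0].\]
Summing over $t<T$ and using $\mathbf 1[\varphi_T>0]\le\varphi_T$, we see that $x\notin R_t$ for at most $\dist_H(y,x)+2q$ values of $t\in[0,T]$. The same argument with time reversed, starting from $x\in Q_T$, shows that $x\notin Q_t$ for at most $2q$ values. Since $T+1>\dist_H(y,x)+4q$, some $t$ has $x\in R_t\cap Q_t$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:long}
Let $H$ have at most $n$ vertices and let $T\ge5n$. Then $A$ can be moved to $B$ in $T$ steps if and only if each component of $H$ contains equally many vertices of $A$ and of $B$.
\end{corollary}

\begin{proof}
The condition is clearly necessary. If it holds, pair $A$ with $B$ within components, and add the pairs one at a time using Lemma~\ref{lem:insert}.
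\end{proof}

\subsection{Scheduling with given start times}\label{sub:fixed}

A \emph{route} is a finite path in the time expansion of $G$ that begins in $S\times\{0\}$. A \emph{plan} is a set of node-disjoint routes. A plan need not use every starting vertex, and its routes may end at different times.

A \emph{timetable} $\sigma$ gives a non-negative integer start time $\sigma_j$ to each task $j$ in some set $J\subseteq[m]$. It is \emph{complete} if $J=[m]$. Its \emph{events} are the times $0$, $\sigma_j$ and $\sigma_j+d_j$, for $j\in J$. The \emph{work arcs} of task $j$ are the $d_j$ waiting arcs from $(v_j,\sigma_j)$ to $(v_j,\sigma_j+d_j)$. The timetable is \emph{feasible} if no two tasks share a work arc and some plan contains all the work arcs.

Plans allow robots to disappear and to swap places along an edge. The next lemma shows that this makes no difference. For swaps, the observation also appears in \cite{afpsz}.

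\begin{lemma}\label{lem:plans}
A complete timetable is feasible if and only if it lists the start times of a task-completing, collision-free set of schedules.
\end{lemma}

\begin{proof}
Such a set of schedules directly gives a suitable plan. Conversely, take a plan containing all work arcs. We move the robots so that, whenever the plan contains $(v,t)$, there is a robot on $v$ at time $t$. This holds at time $0$.

The arcs of the plan from time $t$ to time $t+1$ define a partial injection on $V$. It splits into vertex-disjoint fixed points, cycles, and maximal paths $u_0\to\dots\to u_r$. On each such path, $u_0,\dots,u_{r-1}$ hold robots. If $u_r$ is empty, we move these robots one step along the path. All other robots stay where they are. Every vertex used by the plan at time $t+1$ is now occupied, and no collision has occurred. A robot on a fixed point does not move, so a single robot remains on $v_j$ throughout task $j$.
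\end{proof}

Let $\sigma$ be a feasible timetable on $J$, and let $e$ be an event with $e\ge\sigma_j$ for all $j\in J$. A vertex is \emph{busy} if it equals $v_j$ for some $j\in J$ with $e<\sigma_j+d_j$. Let $H(\sigma,e)$ be $G$ with the busy vertices removed. A set $A$ of its vertices is \emph{available} if some plan contains all work arcs of $\sigma$ and all nodes of $A\times\{e\}$.

\begin{lemma}\label{lem:matroid}
The available sets are the independent sets of a matroid. Feasibility and availability can be tested in polynomial time. Given a feasible complete timetable, a corresponding set of schedules can be constructed in polynomial time.
\end{lemma}

\begin{proof}
We first check that no two tasks share a work arc. The work arcs form node-disjoint maximal paths, which we call \emph{blocks}. Let $\Theta$ be the set of first nodes of blocks, and let $\Sigma$ consist of $S\times\{0\}$ and the last nodes of blocks. Delete all work arcs, and every arc with the same tail or the same head as a work arc.

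In the remaining digraph, $\Theta$ is linkable from $\Sigma$ exactly when $\sigma$ is feasible. Indeed, cutting the blocks out of a plan leaves the required paths. In the other direction, joining such paths to the blocks gives disjoint paths, and each of them, followed backwards in time, ends in $S\times\{0\}$.

The nodes of $\Theta$ occur no later than $e$, and those at time $e$ are on busy vertices. So the same correspondence shows that $A$ is available exactly when the disjoint union $\Theta\cup(A\times\{e\})$ is linkable. The available sets are thus obtained from the matroid of linkable sets by contracting the independent set $\Theta$ and then restricting.

It remains to make the digraph small. We may assume that every route ends at an event. Between consecutive events, the set of vertices being worked on is fixed, and all other routes move in the graph induced by the remaining vertices. By Corollary~\ref{cor:long}, any gap of more than $5n$ steps between consecutive events can be shortened to $5n$ steps without affecting feasibility or availability. This leaves $O(mn^2)$ nodes, and one flow computation answers each question. To construct the schedules, we apply Lemma~\ref{lem:plans} to the shortened plan and keep all robots stationary during the omitted timesteps.
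\end{proof}

\subsection{Finding optimal start times}\label{sub:main}

We first describe the algorithm. Lemma~\ref{lem:main} then shows that it does not miss the optimum, and Theorem~\ref{thm:alg} bounds its running time.

\paragraph{The Timetable Algorithm}
We perform a depth-first search, beginning with the empty timetable. Let $\sigma$ be the current feasible timetable, and let $t$ be its latest start time, or $0$ if it is empty. If $\sigma$ is not complete, we branch as follows.
\begin{enumerate}
\item Choose a task $j$ that has no start time yet, and an event $e\ge t$ of $\sigma$ at which $v_j$ is not busy. Let $H=H(\sigma,e)$.
\item Scan the vertices of $H$ in non-decreasing order of $\dist_H(v_j,\cdot)$, breaking ties in a fixed way. Keep a vertex whenever the set of kept vertices remains available. Let $y_1,y_2,\dots$ be the kept vertices, in order.
\item Choose $i\le m$ such that $y_i$ exists and is at finite distance from $v_j$, and choose $\delta\in[0,5m-1]$. Give task $j$ the start time
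\[e+\dist_H(v_j,y_i)+\delta,\]
and continue the search if the extended timetable is feasible.
\end{enumerate}
We return a complete timetable of least time span among those reached.

\medskip
Call a feasible complete timetable \emph{minimal} if no single start time can be decreased by one while preserving feasibility.

\begin{lemma}\label{lem:main}
The timetable algorithm reaches every minimal timetable.
\end{lemma}

\begin{proof}
Let $\tau$ be minimal, and number the tasks so that $\tau_1\le\dots\le\tau_m$. Fix $j$, and let $\sigma$ be the restriction of $\tau$ to $[j-1]$. All restrictions of $\tau$ are feasible, so it suffices to show that the algorithm tries the start time $\tau_j$ for task $j$ at $\sigma$.

Let $e$ be the latest event of $\sigma$ with $e\le\tau_j$. It is at least as late as every start time of $\sigma$. Write $H=H(\sigma,e)$, $T=\tau_j-e$ and $v=v_j$. By the choice of $e$, each task of $\sigma$ ends either by time $e$ or after time $\tau_j$. The other tasks start no earlier than $\tau_j$. Hence the work arcs of $\tau$ between times $e$ and $\tau_j$ are exactly the waiting arcs on the busy vertices. Moreover, $v$ is not busy, since otherwise two tasks would share the waiting arc leaving $(v,\tau_j)$.

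Take a plan $\mathcal P$ for $\tau$ in which every route contains a work arc. It has at most $m$ routes. Call a route \emph{free} if it is on a vertex of $H$ at time $\tau_j$. Free routes stay in $H$ from time $e$ to time $\tau_j$. Let $A$ be the set of their positions at time $e$. Then $A$ is available and $|A|\le m$. Let $P$ be the route through $(v,\tau_j)$, and let $z\in A$ be its position at time $e$. Then $\dist_H(v,z)\le T$.

\emph{Replacing $z$ by a kept vertex.} The vertices $y_1,y_2,\dots$ form a basis of the matroid of available sets. Let $y=y_i$ be the first of them outside the span of $A-z$. This span has rank $|A|-1$, so $y$ exists and $i\le|A|\le m$. The kept vertices at distance at most $\dist_H(v,z)$ from $v$ span $z$, whereas $A-z$ does not. So one of these vertices is outside the span of $A-z$, and
\[\dist_H(v,y)\le\dist_H(v,z)\le T.\]
Also $y\notin A-z$, and $A-z+y$ is available.

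Put $\delta=T-\dist_H(v,y)\ge0$. If $\delta<5m$, the algorithm tries $\tau_j$, as required. We assume that $\delta\ge5m$ and show that task $j$ can start one timestep earlier.

\emph{Changing the last step.} Let $B$ be the set of positions at time $\tau_j-1$ of the free routes other than $P$. For $w\in B$, let $f(w)$ be the position of the same route at time $\tau_j$. The map $f$ is injective, and $v\notin f(B)$.

Set $x_0=v$, and set $x_{\ell+1}=f(x_\ell)$ as long as $x_\ell\in B$. These vertices are distinct, so the sequence stops at some $x=x_r\notin B$ with $r\le|B|\le m-1$. Define $f'$ on $B+x$ by fixing each of $x_0,\dots,x_r$ and agreeing with $f$ elsewhere. Then $f'$ moves $B+x$ to $f(B)+v$ in one step, and $f'(v)=v$.

\emph{Rebuilding the plan.} The free routes other than $P$ move $A-z$ to $B$ in $T-1$ steps in $H$. Furthermore,
\[\dist_H(y,x)+4|B|\le\dist_H(v,y)+5(m-1)\le T-1.\]
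By Lemma~\ref{lem:insert}, $A-z+y$ can be moved to $B+x$ in $T-1$ steps in $H$. We assemble a new plan from three parts.
\begin{itemize}
\item Up to time $e$, use a plan showing that $A-z+y$ is available. End every route that at time $e$ is neither in this set nor on a busy vertex.
\item From time $e$ to time $\tau_j$, the routes on busy vertices wait. The others move within $H$ to $B+x$ in $T-1$ steps, and then follow $f'$.
\item At time $\tau_j$, the occupied vertices are the busy vertices and $f(B)+v$, exactly as in $\mathcal P$. From then on, use the arcs of $\mathcal P$.
\end{itemize}
This plan contains every work arc of $\tau$. It also contains the arc $(v,\tau_j-1)\to(v,\tau_j)$, which is not a work arc of $\tau$. Decreasing $\tau_j$ by one therefore preserves feasibility, contradicting the minimality of $\tau$.
\end{proof}

\begin{theorem}\label{thm:alg}
For any graph, any number of robots and any $m$ tasks with durations written in binary, a fastest task-completing, collision-free set of schedules can be found deterministically in time $(20m^3)^m$ times a polynomial in the input length, using polynomial space.
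\end{theorem}

\begin{proof}
By Lemma~\ref{lem:plans}, we seek a feasible complete timetable of least time span. One exists, since a single route in each component can complete all of its tasks. Decreasing a start time cannot increase the time span, so some optimal timetable is minimal. The algorithm reaches it by Lemma~\ref{lem:main}, and Lemma~\ref{lem:matroid} gives the schedules.

A branch of the search is determined by the order of the tasks, the pairs $(i,\delta)$, and the number of events in $(t,e]$ at each step. Each such event is the completion time of a task. The intervals $(t,e]$ along a branch are disjoint, so these numbers sum to at most $m$. They can therefore be chosen in at most $\binom{2m}{m}\le4^m$ ways. At each depth, the search has at most
\[m!\,(5m^2)^m\,4^m\le(20m^3)^m\]
nodes. All start times have polynomially many bits, so by Lemma~\ref{lem:matroid} each node takes polynomial time. Only the current branch and the best timetable need to be stored.
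\end{proof}

The proof uses only that the time span does not increase when a task starts earlier. It therefore also covers objectives such as weighted completion time and maximum lateness.

\begin{corollary}
The bounds of Theorem~\ref{thm:alg} hold for minimising any polynomial-time computable objective that is a non-decreasing function of the completion times of the tasks.
\end{corollary}

\subsection{Tasks of duration one}\label{sub:unit}

A task of duration one needs only a single waiting arc. This lets us avoid choosing the start times.

\begin{theorem}\label{thm:unit}
If all tasks have duration one and lie on distinct vertices, then a fastest task-completing, collision-free set of schedules can be found with probability at least $2/3$ in $2^m n^{O(1)}$ time, on any graph and for any number of robots.
\end{theorem}

\begin{proof}
Using one route in each component shows that the optimum is at most $mn$. Fix a limit $L\le mn$. Take the time expansion up to time $L$ and add $k$ terminal nodes, each with an arc from every node at time $L$. A \emph{system} is a family of $k$ node-disjoint paths from $S\times\{0\}$ to the terminals. It is \emph{good} if it contains a waiting arc on every task vertex. By Lemma~\ref{lem:plans}, a time span of at most $L$ is possible exactly when a good system exists.

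Give each arc its own variable, and work in characteristic two. The weight of a path or system is the product of the variables of its arcs. For $J\subseteq[m]$, delete all waiting arcs on the vertices $v_j$ with $j\in J$. Let $M_J$ be the $k\times k$ matrix whose entries are the total weights of the remaining paths from each starting node to each terminal. The Lindstr\"om--Gessel--Viennot lemma for acyclic digraphs \cite{lind,gv} states, in characteristic two, that $\det M_J$ is the total weight of the remaining systems.

In the polynomial $\Phi=\sum_{J\subseteq[m]}\det M_J$, a system that has no waiting arc on exactly $r$ task vertices is counted $2^r$ times. Thus $\Phi$ is the total weight of the good systems. Distinct systems have distinct monomials, so $\Phi\ne0$ exactly when a good system exists.

We can evaluate $\Phi$ in $2^m n^{O(1)}$ time, and its degree is at most $k(L+1)$. If $\Phi\neq0$, then a random evaluation over a field with at least $2k(L+1)$ elements is non-zero with probability at least $1/2$ \cite{schwartz}. We use this test to find the least possible $L$. We then delete arcs one at a time whenever $\Phi$ remains non-zero, which leaves a single good system. Repeating each test $O(\log n)$ times gives the stated success probability.
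\end{proof}

\section{Conclusion}

We have shown that \rsp{} is fixed-parameter tractable in the number of tasks on all graphs and that, under ETH, the optimal dependence on this number is $2^{\Theta(m\log m)}$. Two questions remain about where the logarithmic factor is needed. First, our lower bound uses a common duration that grows with $m$, while Theorem~\ref{thm:unit} requires duration one. We do not know whether a $2^{O(m)}n^{O(1)}$ time algorithm exists when every duration is two. Second, our reduction does not produce planar graphs. It would be interesting to know whether single-exponential time is possible on planar layouts, in particular on the grids proposed in \cite{afps}.

\end{document}
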